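# A Direct Proof of Convergence for Approximate Structural Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Catherine, Ebrahimian, Fereydounian, Sraer and Thesmar (2024) estimate structural models by matching data to an approximation of the moment function. Their main theorem says that the resulting estimates converge. It assumes a compact parameter set, a positive-definite weighting matrix, a continuous moment function that fits the data at exactly one parameter, and continuous approximations that converge uniformly. This note proves that theorem, with no added assumption, from one subsequence and one inequality. The proof shortens the classical argument of Jennrich (1969). It needs no uniform or epigraphical convergence of objective functions, no weighted norm, and no separation constant.

The note also revisits their sufficient condition for continuous moments. That result holds when the graphs carrying the discontinuities are measurable. Without this restriction, it fails in dimension two under the continuum hypothesis.

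## 1 Introduction

Structural estimation is slow because the model must be solved again at every trial parameter. Catherine et al. (2024), henceforth CEFST, avoid this cost by fitting an approximation $f_n$ to the moment function $f$ once and reusing it. Given empirical moments $m$ and a weighting matrix $W$, they compute

$$
\hat\theta_n\in\arg\min_\theta\ q\big(f_n(\theta)\big),\qquad q(y)=(m-y)^\top W(m-y).
$$

Their Theorem 1 justifies the method, and their error formula and convergence rates build on it. Suppose the parameter set is compact, $W$ is positive-definite, and the continuous functions $f_n$ converge uniformly to $f$. If $\theta^*$ is the unique solution of $f(\theta)=m$, then $\hat\theta_n\to\theta^*$.

CEFST prove this in five steps, using a theorem on epigraphical convergence and a lemma on limits of sets. Textbook consistency arguments give shorter proofs, so they are the relevant benchmark. Those arguments first control the objective $q\circ f_n$ over the whole parameter set, and then turn to its minimizers.

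The first of these stages can be skipped. If a subsequence of $\hat\theta_n$ tends to $\bar\theta$, then along it the vectors $f_n(\hat\theta_n)$ and $f_n(\theta^*)$ tend to $f(\bar\theta)$ and $m$. Hence

$$
q\big(f(\bar\theta)\big)=\lim q\big(f_n(\hat\theta_n)\big)\le\lim q\big(f_n(\theta^*)\big)=0,
$$

which forces $\bar\theta=\theta^*$.

The saving is large relative to the proof in CEFST and modest relative to the textbook proofs, which are already short. It comes from deleting a step from a classical argument, and I claim no new technique.

Section 2 reviews earlier proofs. Section 3 states the theorem and identifies the steps that are removed. Section 4 treats the companion result on continuity of moments, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related literature

The closest argument is the consistency proof for nonlinear least squares in Jennrich (1969, Theorem 6). The idea of taking a cluster point and passing to the limit in the optimality inequality is taken from there. The same device appears in the usual proof of the maximum theorem (Berge, 1963). Jennrich applies it after showing that the objective functions converge uniformly, whereas I apply it directly to the moments. The fact that uniform convergence to a continuous $f$ gives $f_n(\theta_n)\to f(\theta)$ whenever $\theta_n\to\theta$ is also classical.

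A second group of proofs bounds the limiting objective away from its minimum outside a neighborhood of $\theta^*$. Newey and McFadden (1994, Theorems 2.1 and 2.6) treat general and quadratic objectives in this way. Pakes and Pollard (1989, Section 3) and van der Vaart (1998, Theorem 5.9) work with the norm of the moment error. Griebel et al. (2019, Theorem 2) carry the Newey–McFadden argument over to numerically approximated objectives.

Other work replaces uniform convergence of objectives by weaker conditions. CEFST rely on the epigraphical theory of Rockafellar and Wets (2009, Theorem 7.33), although they verify its hypotheses through uniform convergence. Bücher et al. (2025, Section 5) give recent argmax theorems that dispense with uniform convergence. None of the consistency theorems mentioned here is used below.

Finally, the counterexample in Section 4 rests on the covering of a square by countably many graphs due to Sierpiński (1919). Kubiś and Vejnar (2009) give a modern account.

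## 3 The direct argument: Presentation and general results

### 3.1 Description and notations

Let $\mathbf P_\theta\subset\mathbb R^K$ be the parameter set, let $f,f_n:\mathbf P_\theta\to\mathbb R^M$, and fix $m\in\mathbb R^M$ and an $M\times M$ matrix $W$. With $q(y)=(m-y)^\top W(m-y)$, an *approximate parameter estimate* is any

$$
\hat\theta_n\in\underset{\theta\in\mathbf P_\theta}{\arg\min}\ q\big(f_n(\theta)\big).\tag{1}
$$

The minimizer need not be unique.

### 3.2 Convergence

The hypotheses are exactly those of CEFST.

**Assumption 1.**

i. *The set $\mathbf P_\theta$ is compact and nonempty.*

ii. *The matrix $W$ is positive-definite.*

iii. *The equation $f(\theta)=m$ has exactly one solution $\theta^*$ in $\mathbf P_\theta$.*

iv. *The function $f$ is continuous.*

**Theorem 1** (CEFST, Theorem 1). *Let Assumption 1 hold, and let the $f_n$ be continuous and converge uniformly to $f$. Then (1) has a solution for every $n$, and every choice of solutions satisfies $\hat\theta_n\to\theta^*$.*

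*Proof.* See Appendix A.2. □

### 3.3 What the proof leaves out

To compare proofs fairly, one should unfold the cited consistency theorems and include the work of checking their hypotheses. Write $Q_n=q\circ f_n$, $Q=q\circ f$ and $\varepsilon_n=\sup_\theta\|f_n(\theta)-f(\theta)\|_2$. There are two standard routes.

*Through the objective.* First show that $B=\sup_\theta\|m-f(\theta)\|_2$ is finite. Then expand the quadratic form to get

$$
\sup_\theta|Q_n(\theta)-Q(\theta)|\le\|W\|_2\,\varepsilon_n(2B+\varepsilon_n)\to0.\tag{2}
$$

Jennrich's argument now extracts a subsequence. The Newey–McFadden argument instead proves, for each $r>0$, that

$$
c_r=\inf\{Q(\theta):\theta\in\mathbf P_\theta,\ \|\theta-\theta^*\|_2\ge r\}>0,\tag{3}
$$

and then shows that $Q(\hat\theta_n)<c_r$ for large $n$.

*Through a norm.* Use the Cauchy–Schwarz inequality to see that $(v^\top Wv)^{1/2}$ is a norm, and bound it by a multiple of $\|v\|_2$. The triangle inequality, applied at $\hat\theta_n$, and comparison with $\theta^*$ give $Q(\hat\theta_n)^{1/2}\le2\|W\|_2^{1/2}\varepsilon_n$. Conclude with (3).

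**Table 1: Ingredients of five proofs of Theorem 1**

| Ingredient | CEFST | Jennrich route | Newey–McFadden route | Norm route | This note |
|---|:-:|:-:|:-:|:-:|:-:|
| Global bound on the moments | ✓ | ✓ | ✓ | | |
| Uniform convergence of $Q_n$ | ✓ | ✓ | ✓ | | |
| Weighted norm and its comparison with $\Vert\cdot\Vert_2$ | | | | ✓ | |
| Separation constant (3) | | | ✓ | ✓ | |
| Epigraphs and limits of sets | ✓ | | | | |
| Convergent subsequence | ✓ | ✓ | | | ✓ |

The direct proof makes no estimate involving $W$. It uses only that $q$ is continuous, nonnegative, and zero exactly at $m$. Changing one equality to an inequality extends it to some discontinuous losses.

**Proposition 1.** *Theorem 1 remains true if the quadratic form in (1) is replaced by any lower semicontinuous $q:\mathbb R^M\to[0,\infty)$ that is continuous at $m$ and vanishes exactly at $m$.*

*Proof.* See Appendix A.3. □

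This extension shows that convergence of objectives and the weighted triangle inequality are not being used implicitly. Both can be false while the argument still applies.

**Example 1.** Take $\mathbf P_\theta=[-1,2]$, $m=0$, and

$$
f(\theta)=\min(\theta,1),\qquad f_n=f+\tfrac1n,\qquad q(y)=y^2+\mathbf 1_{|y|>1}.
$$

Proposition 1 applies, and indeed $\hat\theta_n=-1/n\to0$. On $[1,2]$, however, $Q=1$ and $Q_n>2$ for every $n$. So $Q_n$ does not converge to $Q$ uniformly, pointwise or epigraphically.

Moreover, no power $q^p$ with $p>0$ satisfies the triangle inequality. As $t\downarrow0$, we have $q(1+t)^p\to2^p$, whereas $q(1)^p+q(t)^p\to1$.

## 4 What the continuity of moments requires

CEFST support Assumption 1(iv) with a second theorem, on moments of the form $f(\theta)=\int h(x,\theta)\,d\mu(x)$. Theorem 1 does not depend on it. I include it because it needs a restriction that their statement omits.

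For $I\subseteq\{1,\dots,d\}$, write $x_I$ for the coordinates of $x$ in $I$ and $x_{-I}$ for the others.

**Definition 1** (Light discontinuity, after CEFST). *A function $h$ on $\mathbf X\times\mathbf P\subseteq\mathbb R^d\times\mathbb R^K$ is* lightly discontinuous *if its set of discontinuity points is a countable union of graphs*

$$
G_r=\{(x,\theta):x_{I_r}=F_r(x_{-I_r},\theta)\},
$$

*where each $I_r$ is nonempty and each $F_r$ may be partially defined.*

**Theorem 2** (CEFST, Theorem 2, for measurable graphs). *Let $\mathbf X$ be Lebesgue measurable, and let $\mu$ be a measure on $\mathbf X$ that is absolutely continuous with respect to Lebesgue measure. Let $h:\mathbf X\times\mathbf P\to\mathbb R^M$ be measurable in $x$, with $\|h(x,\theta)\|_2\le g(x)$ for a $\mu$-integrable $g$. Suppose that $h$ is lightly discontinuous and that*

$$
\text{every section }G_r(\theta)=\{x:(x,\theta)\in G_r\}\text{ is Lebesgue measurable.}\tag{4}
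$$

*Then $f(\theta)=\int h(x,\theta)\,d\mu(x)$ is continuous on $\mathbf P$.*

*Proof.* See Appendix A.4. □

Taking $h$ to be an indicator covers probabilities of events. The proof is the dominated convergence argument of CEFST in condensed form, and it does not use their assumption that $\mathbf X\times\mathbf P$ is convex.

Condition (4) is automatic if $d=1$, or if each $F_r$ is a Borel function on a Borel domain. CEFST do not impose it, because they take the graph of an arbitrary function to be null (their Appendix A.1.3, item 19). The next result shows that (4) cannot simply be dropped.

**Proposition 2.** *Assume the continuum hypothesis. Let $\mathbf X=[0,1]^2$ with Lebesgue measure, $\mathbf P=[-1,1]$, and $h(x,\theta)=\mathbf 1_{\theta>0}$. Then $h$ is bounded, Borel and lightly discontinuous on the convex set $\mathbf X\times\mathbf P$, but $f$ is discontinuous.*

*Proof.* See Appendix A.5. □

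If the usual ZFC axioms are consistent, they remain so when the continuum hypothesis is added (Gödel, 1940). In that case, the version of Theorem 2 without (4) cannot be proved from them.

## 5 Conclusion

Under the hypotheses of CEFST, convergence of the approximate estimate follows from comparing two sequences of moment vectors, one at the estimate and one at $\theta^*$. No analysis of the objective over the rest of the parameter set is needed. Their criterion for continuous moments also has a short proof, provided the graphs in it are measurable.

# Appendix

## A Proofs

### A.1 Elementary facts

Theorem 1 and Proposition 1 use only the first two facts. The other two, used for Theorem 2, follow from Folland (1999, Chapter 2).

1. **Weierstrass.** A continuous, or merely lower semicontinuous, real function attains its minimum on a nonempty compact set.
2. **Bolzano–Weierstrass.** Every sequence in a compact subset of $\mathbb R^K$ has a subsequence converging in that set. Consequently, if all its convergent subsequences have limit $a$, the sequence tends to $a$. Otherwise, the terms outside some ball around $a$ would supply a different limit.
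3. **Tonelli.** A Lebesgue measurable subset of $\mathbb R^d$ is null if it meets every line parallel to a given coordinate axis in at most one point.
4. **Dominated convergence.** If $u_j$ and $u$ are measurable, $u_j\to u$ $\mu$-almost everywhere, and $|u_j|\le g$ for a $\mu$-integrable $g$, then $\int u_j\,d\mu\to\int u\,d\mu$.

### A.2 Proof of Theorem 1

*Proof.* The continuous function $q\circ f_n$ has a minimizer on $\mathbf P_\theta$ by Fact 1. By Fact 2, it suffices to show that the limit $\bar\theta\in\mathbf P_\theta$ of any convergent subsequence of $\hat\theta_n$ equals $\theta^*$.

Along that subsequence, continuity of $f$ and uniform convergence give

$$
f_n(\hat\theta_n)=f(\hat\theta_n)+(f_n-f)(\hat\theta_n)\longrightarrow f(\bar\theta).
$$

Also $f_n(\theta^*)\to f(\theta^*)=m$. Since $q$ is continuous and $\hat\theta_n$ solves (1),

$$
q\big(f(\bar\theta)\big)=\lim q\big(f_n(\hat\theta_n)\big)\le\lim q\big(f_n(\theta^*)\big)=q(m)=0.\tag{A.1}
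$$

As $W$ is positive-definite, $f(\bar\theta)=m$. By uniqueness, $\bar\theta=\theta^*$. □

### A.3 Proof of Proposition 1

*Proof.* The function $q\circ f_n$ is lower semicontinuous, so it has a minimizer by Fact 1. Repeat Appendix A.2, replacing the first "$=\lim$" in (A.1) by "$\le\liminf$", which holds by lower semicontinuity. The second limit needs only continuity of $q$ at $m$. Thus $q(f(\bar\theta))\le0$. Since $q$ is positive away from $m$, we get $f(\bar\theta)=m$ and $\bar\theta=\theta^*$. □

### A.4 Proof of Theorem 2

*Proof.* Let $\theta_j\to\theta$ in $\mathbf P$. For each $r$, pick $i\in I_r$. On a line parallel to the $i$-th axis, $x_{-I_r}$ is constant, so the equation $x_{I_r}=F_r(x_{-I_r},\theta)$ has at most one solution there. By (4) and Fact 3, $G_r(\theta)$ is Lebesgue null.

Hence $\mu$-almost every $x$ lies outside $\bigcup_rG_r(\theta)$. For such $x$, the function $h$ is continuous at $(x,\theta)$, so $h(x,\theta_j)\to h(x,\theta)$. Fact 4, applied to each component, gives $f(\theta_j)\to f(\theta)$. □

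### A.5 Proof of Proposition 2

*Proof.* The moment $f(\theta)=\mathbf 1_{\theta>0}$ is discontinuous, and the discontinuity set of $h$ is $\mathbf X\times\{0\}$. It remains to write this set as a countable union of graphs, which Sierpiński's construction does.

By the continuum hypothesis, $[0,1]$ has a well-ordering $\preceq$ in which every set $\{s:s\preceq t\}$ is countable. For each $t$, list this nonempty set as $\varphi_1(t),\varphi_2(t),\dots$, allowing repetitions.

Every $(x_1,x_2)\in\mathbf X$ satisfies $x_1\preceq x_2$ or $x_2\preceq x_1$. Therefore

$$
\mathbf X\times\{0\}=\bigcup_{r\ge1}\{(x,0):x_1=\varphi_r(x_2)\}\ \cup\ \bigcup_{r\ge1}\{(x,0):x_2=\varphi_r(x_1)\}.
$$

Each set on the right is a graph as in Definition 1, with $I=\{1\}$ or $I=\{2\}$ and the function $(t,0)\mapsto\varphi_r(t)$ on the domain $[0,1]\times\{0\}$. □
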